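# The reach of inexact contiguity constraints: a threshold for two districts on the triangular grid

Claude

*Autonomous unpublished manuscript*

**Abstract**

Inexact contiguity constraints give up some contiguous districting plans in exchange for a small integer program. We ask how many must be given up. Our setting is two districts anchored on opposite sides of a large $n$-vertex triangular grid with unit populations, where a plan with $k$ cut edges has weight $\lambda^k$ for a fixed $\lambda>0$. The answer changes at $\lambda_c=1/\sqrt{2+\sqrt2}$.

Suppose $\lambda>\lambda_c$, which includes plain counting ($\lambda=1$). Then any $N$ linear inequalities that enforce contiguity, using the assignment variables and $q$ extra continuous variables, admit at most a $\sqrt{(q+1)\ln(N+1)}/n^{1/18}$ share of the total weight. Without extra variables, keeping even 1% therefore takes $\exp(\Omega(n^{1/9}))$ inequalities, whatever their coefficients.

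For $\lambda<\lambda_c$, we give an explicit polynomial-size model without extra variables that keeps all but a $1/n$ share. In the same regime, when each district must hold at least a quarter of the population, the tree-based, distance-based, and DAG-based constraints keep only an $\exp(-\Omega(\sqrt n))$ share.

**Keywords:** integer programming; contiguity; districting; relaxation complexity; self-avoiding walk

## 1 Introduction

Integer programs for districting often enforce contiguity with conditions that are sufficient but not necessary. The best known are the tree-based constraints of Zoltners and Sinha [20], the distance-based constraints of Mehrotra et al. [14], and the DAG-based constraints of Shahmizad and Buchanan [17]. Each picks a root and an acyclic orientation $A$ of some of the graph's edges. With $x_v$ indicating membership in the district, each requires

$$x_v\le\sum_{u:(u,v)\in A}x_u\qquad\text{for every non-root vertex }v.\tag{1}$$

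These *inexact* models are small and need no extra variables, but they lose contiguous plans.

Jolly and Buchanan [9] recently measured the loss. In their enumeration of four-district plans on triangular grids, the DAG-based constraints keep 65 of 71 plans on the $4\times4$ grid, but only 33.8% on the $6\times6$ grid. They ask whether allowing some "back edges" would recover substantially more. This raises a question about every model, including those not yet invented: can a small system of inequalities guarantee contiguity and still keep most plans?

To make this precise, let $L$ be even and $n=L^2$. The triangular grid $G$ has vertex set $V=\{1,\dots,L\}^2$, and two vertices are adjacent if they differ by $\pm(1,0)$, $\pm(0,1)$, or $\pm(1,-1)$. Vertex $(i,j)$ lies in column $i$ and row $j$, and we draw it at $(i+j/2,\,j\sqrt3/2)$. A *coloring* $x\in\{0,1\}^V$ makes $v$ red if $x_v=1$ and blue otherwise. For a population tolerance $\Delta\ge0$, we impose

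$$x_{(1,j)}=1,\quad x_{(L,j)}=0\qquad\forall j,\tag{2a}$$

$$\Big|\sum_{v\in V}x_v-\frac n2\Big|\le\Delta.\tag{2b}$$

A *plan* is a coloring that satisfies (2) and has both color classes connected. Let $X$ be the set of plans.

A *model* is a system of $N$ linear inequalities, with arbitrary real coefficients, in $x$ and $q\ge0$ extra continuous variables. It *admits* the colorings that satisfy (2) and extend to a solution. Our only requirement is that every admitted coloring be a plan.

Compact plans may matter more than others. Let $\operatorname{cut}(x)$ count the edges whose ends have different colors. For $\lambda>0$ and a set $Y$ of colorings, define its weight

$$Z(Y)=\sum_{x\in Y}\lambda^{\operatorname{cut}(x)}.$$

The *coverage* of a model is the weight of the plans it admits divided by $Z(X)$. For $\lambda=1$, this is the fraction of plans admitted. Smaller $\lambda$ puts more emphasis on compact plans.

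**Our contributions.** For these instances, we determine for every fixed $\lambda$ other than

$$\lambda_c=1/\sqrt{2+\sqrt2}\approx0.541$$

whether a small model can have high coverage as $n\to\infty$ (Theorem 1).

- For $\lambda>\lambda_c$, coverage tends to zero for *all* models with $(q+1)\ln(N+1)=o(n^{1/9})$. This includes every polynomial-size refinement of (1) in the assignment variables.
- For $\lambda<\lambda_c$, new *backstep constraints* have polynomial size, use no extra variables, and have coverage tending to one. By contrast, constraints (1) have coverage $e^{-\Omega(\sqrt n)}$ when $\Delta\le n/4$ (Proposition 2).

**Outline.** Section 2 reviews earlier work and credits the ideas that we borrow. Section 3 contains the proofs. Section 4 lists takeaways and open questions.

## 2 Background and Literature Review

### 2.1 Contiguity Constraints

Exact models use either many inequalities or many variables. Separator models [2, 19] have no extra variables but exponentially many inequalities. Shirabe's flow model [18], applied to each district with a fixed root, has coverage one with $N,q=O(n)$. So no lower bound can ignore $q$.

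For the inexact models [3, 14, 17, 20], Jolly and Buchanan [9] construct instances on which each of the three loses exponentially many solutions. Their constructions concern those particular models.

### 2.2 Lower Bounds for Integer Programs

Jeroslow [8] and Kaibel and Weltge [10] study how many inequalities are needed to describe a set of integer points without extra variables. Kaibel and Weltge prove exponential bounds for tours, spanning trees, and connected spanning subgraphs. They use *hiding sets*: sets of infeasible points in which the segment between any two meets the convex hull of the feasible points.

We borrow this idea, but it does not by itself limit inexact models. Such a model can simply discard the rare feasible points that a hiding set relies on. The average-case bounds of Braun et al. [1] address a different question, since they randomize the instance rather than the solution.

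Our Lemma 10 is a robust substitute for a hiding set. Its proof adapts Kane's bound [11] on the average sensitivity of an intersection of halfspaces.

### 2.3 Self-Avoiding Walks

A *dual walk* in the infinite triangular lattice steps between midpoints of two edges of a triangle, without repeating a midpoint or a triangle. Its *length* $\ell$ is the number of steps, and its weight is $\lambda^\ell$. These are the self-avoiding walks of the honeycomb lattice. A *bridge of height $T$* is a dual walk from a horizontal edge in some row $j$ to one in row $j+T$ that stays between those rows.

We use two published facts about dual walks from a given horizontal edge.

- **(W1)** The number of length $\ell$ is $\lambda_c^{-\ell+o(\ell)}$. This is the theorem of Duminil-Copin and Smirnov [5].
- **(W2)** The same estimate holds for bridges along an infinite sequence of lengths. This follows from the Hammersley–Welsh decomposition [7]; see [5, Section 3] for the honeycomb lattice.

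Najt, DeFord, and Solomon [15, 16] connect the weights $\lambda^{\operatorname{cut}}$ to the phase transition of self-avoiding walks and study its effect on sampling plans. Duminil-Copin, Kozma, and Yadin [4] prove that supercritical walks fill space, and Lemma 7 follows their idea of comparing an empty region with its many possible fillings. Lemma 8 is a pattern theorem in the tradition of Kesten [12], but for every long path *inside* a district. The bridge inequalities in Lemma 5 are standard [13].

## 3 Theoretical Analysis

Our main result is the following.

**Theorem 1.** *Fix $\lambda>0$ with $\lambda\ne\lambda_c$. Let $L$ be even and sufficiently large in terms of $\lambda$, and let $\Delta\ge0$.*

*(a) If $\lambda<\lambda_c$, there is a constant $C=C(\lambda)$ such that, for every $\varepsilon\in(0,1)$, some model with $q=0$, coefficients in $\{0,\pm1\}$, and $N\le(n/\varepsilon)^C$ has coverage at least $1-\varepsilon$.*

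*(b) If $\lambda>\lambda_c$, every model has coverage at most*

$$\frac{\sqrt{(q+1)\ln(N+1)}}{n^{1/18}}.$$

Part (a) is proved in Section 3.3 and part (b) in Section 3.4. Throughout, $c$ and $C$ denote positive constants that depend only on $\lambda$ and may change between lines. Implied constants also depend only on $\lambda$.

### 3.1 Basics

Let $\Omega\supseteq X$ be the set of colorings that satisfy (2a) and have both classes connected. We write $\Pr_\Omega$ and $\Pr_X$ for the distributions proportional to weight.

Each triangle has zero or two cut edges, so joining their midpoints gives disjoint curves. A coloring satisfying (2a) belongs to $\Omega$ exactly when there is one curve. This *interface* is a bridge of height $L-1$ and length $\operatorname{cut}(x)-1$.

Call a coloring *regular* if the boundary cycle consists of one red arc and one blue arc. Members of $\Omega$ are regular. We use three standard forms of planar duality in triangulations, all variants of the Hex theorem [6].

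- **(P1)** In a regular coloring, a class is connected if and only if no cycle of the other color surrounds one of its vertices.
- **(P2)** Suppose a cycle in a regular coloring consists of four alternating arcs. After deleting its interior, either the red arcs are joined by a red path or the blue arcs by a blue path, but not both.
- **(P3)** If some vertices of an annulus are marked, then either a marked path crosses it or an unmarked cycle in it surrounds the center.

To handle population balance, we work with half of the grid. Let $\Omega'$ be the set of colorings of rows $1,\dots,L/2$ that satisfy (2a), have both classes connected, and have their top row red in exactly the first $L/2$ columns.

**Lemma 1.** $Z(X)\ge\lambda\,(Z(\Omega')/n)^2$.

*Proof.* For some $k$, the members of $\Omega'$ with $k$ red vertices have weight at least $Z(\Omega')/n$. Take any two of them. Rotate the second by $(i,j)\mapsto(L+1-i,L+1-j)$ and exchange its colors. Together they form a member of $\Omega$ with $k+(n/2-k)$ red vertices. Exactly one cut edge runs between the halves. □

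### 3.2 Local Surgery

Let $B_r(o)$ and $S_r(o)$ be the ball and sphere of radius $r$ about $o$ in graph distance. We omit $o$ when it is clear. The sphere is a hexagonal cycle with $6r$ vertices.

A *projection* $\pi:S_{r+1}\to S_r$ is a surjection that sends each vertex to a neighbor, sends corners to corners, and preserves cyclic order. It identifies one pair of consecutive non-corner vertices on each side, and we may choose these pairs freely. Each non-corner vertex of $S_r$ has two consecutive outer neighbors, and each corner has three. Hence

$$\text{every neighbor of }\pi(p)\text{ in }S_{r+1}\text{ equals }p\text{ or is adjacent to }p.\tag{3}$$

We also write $\pi$ for a projection from $S_r$ to $S_{r-1}$. All of the surgeries below remain valid with the roles of the colors exchanged.

**Lemma 2.** *Let $x\in\Omega$ and $r\ge30$. Suppose $B_{r+1}$ avoids the boundary of $G$ and $S_{r+1}$ contains both colors. Let $K_1,\dots,K_k$ be the components of the red subgraph outside $B_r$, and choose any $p_i\in K_i\cap S_{r+1}$. Recolor $B_r$ so that:*

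1. *the red vertices of $S_r$ are exactly $\pi(p_1),\dots,\pi(p_k)$;*
2. *the red vertices of $B_r$ induce a connected subgraph;*
3. *each blue vertex of $B_r$ is joined to $S_r$ by a blue path in $B_r$.*

*Then the new coloring belongs to $\Omega$.*

*Proof.* The $p_i$ exist because the red class of $x$ is connected and meets $S_{r+1}$. The new red class is connected by conditions 1 and 2. By (P1), it remains to show that no red cycle surrounds a blue vertex.

A red cycle inside $B_r$ surrounds no vertex on or outside $S_r$. By condition 3, it surrounds no blue vertex.

Now take a red cycle that meets $K_i$. By (3), the only red vertex outside $K_i$ with a neighbor in $K_i$ is $\pi(p_i)$. So the cycle lies in $K_i\cup\{\pi(p_i)\}$. If it visits $\pi(p_i)$, replace that vertex by $p_i$. By (3), this gives a closed walk in $K_i$ and sweeps over only red triangles.

That walk is red in $x$, so it has winding number zero about every blue vertex of $x$. It also has winding number zero about $B_r$, which is connected, disjoint from the walk, and adjacent to a blue vertex. Thus the cycle surrounds no blue vertex of the new coloring. □

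For $b\in S_r$, a *$b$-filling* of $B_r$ is a coloring of $B_r$ in which both classes are connected and $b$ is the only blue vertex of $S_r$.

**Lemma 3.** *In the setting of Lemma 2, there are a coloring of $S_r$ and a vertex $b\in S_{r-1}$ such that every $b$-filling of $B_{r-1}$ yields a member of $\Omega$.*

*Proof.* Choose both projections so that no identified vertex is within distance 5 of $p_1$. Color $S_r$ by condition 1. Let $w$ be a neighbor of $p_1$ on $S_{r+1}$, and put $b=\pi(\pi(w))$.

The vertex $w$ is not among the $p_i$, and it is the only vertex mapped to $b$. So $b$ has the blue neighbor $\pi(w)$, and each $\pi(p_i)$ has the red neighbor $\pi(\pi(p_i))$. Conditions 2 and 3 follow. □

The same surgery along a straight line bounds the cost of population balance.

**Lemma 4.** $Z(\Omega)\le e^{CL}Z(X)$.

*Proof.* Let $h=L/2-3$ and restrict $x\in\Omega$ to rows $1,\dots,h$. From each red component choose a vertex $(i,h)$, taking $(1,h)$ for the component that contains the first column. Add three rows:

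- Row $h+1$ is red exactly at the corresponding vertices $(i,h+1)$.
- Row $h+2$ is red except in the last column.
- Row $h+3$ is red exactly in the first $L/2$ columns.

The red class is connected. A red cycle within the new rows could surround only interior vertices of row $h+2$, which are red. Any other red cycle can be pushed into a red component of the restriction, as in Lemma 2, and so surrounds no blue vertex. The result therefore lies in $\Omega'$.

Do the same to the rotated, color-exchanged copy of $x$. The two results determine $x$ outside six rows, and their cuts add up to $\operatorname{cut}(x)+O(L)$. Hence $Z(\Omega)\le e^{CL}Z(\Omega')^2$, and Lemma 1 completes the proof. □

### 3.3 Below the Threshold

Constraints (1) require every vertex to make immediate progress toward a root. We instead require the *interface* to make net progress over every $\ell$ steps.

Let $(u,v)$ be an ordered pair of adjacent vertices, and let its height $h(u,v)$ be the average of their rows. Crossing this edge with $u$ on the left leads into a triangle with a third vertex $w$. Call $(w,v)$ and $(u,w)$ the *successors* of $(u,v)$.

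A *stalled chain* is a sequence $(u_0,v_0),\dots,(u_\ell,v_\ell)$ in $G$, each pair a successor of the one before, with $h(u_\ell,v_\ell)\le h(u_0,v_0)$. We require the sets $U=\{u_0,\dots,u_\ell\}$ and $U'=\{v_0,\dots,v_\ell\}$ to be disjoint, but pairs may repeat. The *backstep constraints* are

$$\sum_{u\in U}(1-x_u)+\sum_{v\in U'}x_v\ge1\qquad\text{for every stalled chain},\tag{4a}$$

$$x_{(i+1,j)}\le x_{(i,j)}\qquad\forall\, i<L,\ j\in\{1,L\}.\tag{4b}$$

**Proposition 1.** *For every $\ell\ge1$, constraints (4) form a model with at most $6n2^\ell+2L$ inequalities, each involving at most $\ell+2$ variables.*

*Proof.* The size bounds follow from the definition. Take a coloring that satisfies (2) and (4), and orient its curves with red on the left. By (4a), any $\ell$ consecutive steps gain height. On a closed curve, these gains would sum to zero over all starting points. So there is no closed curve.

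By (2a) and (4b), exactly two boundary edges are cut. Hence there is exactly one curve. □

For the rest of Section 3.3, let $\lambda<\lambda_c$. By (W1), the dual walks of length $\ell$ from a given midpoint have total weight at most $C\theta^\ell$ for some $\theta<1$. Let $\chi<\infty$ be their total weight over all $\ell\ge0$. Let $W_T$ be the total weight of the bridges of height $T$ from a given edge, with $W_0=1$.

**Lemma 5.** *There is $\tau\ge0$ such that $W_T\le e^{-\tau T}$ for all $T$, and $Z(X)\ge L^{-C}e^{-\tau L}$.*

*Proof.* Concatenation gives $W_SW_T\le W_{S+T}$. Splitting a bridge at its first and last visits to an intermediate row gives $W_{S+T}\le\chi W_SW_T$. Since $0<W_T\le\chi$, Fekete's lemma provides $\tau\ge0$ with

$$\chi^{-1}e^{-\tau T}\le W_T\le e^{-\tau T}.$$

Choose an integer $K$ so that, for large $T$, dual walks longer than $KT$ have total weight at most $W_T/2$. The remaining bridges have $O(T)$ possible endpoints. So those with some one endpoint have weight at least $ce^{-\tau T}/T$. Following one of them by the mirror image of another gives a bridge of height $2T$ that ends directly above its start and strays at most $KT$ horizontally.

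Set $T=\lfloor(L/2-1)/(10K)\rfloor$. Stack $5K$ such pairs, and add a fixed bridge of bounded length to reach height $L/2-1$. Translate the result to end at the middle edge of row $L/2$.

This bridge strays at most $L/20+O(1)$ horizontally, while both sides of the half grid are at horizontal distance at least $L/4$. It therefore defines a member of $\Omega'$. Thus

$$Z(\Omega')\ge c\,(ce^{-\tau T}/T)^{10K}\ge L^{-C}e^{-\tau L/2},$$

and Lemma 1 applies. □

*Proof of Theorem 1(a).* Every plan satisfies (4b). If it violates (4a), its interface has a piece of length $\ell$ from an edge $e$ to an edge $e'$ with $h(e')\le h(e)$. Put $j=\lfloor h(e)\rfloor$.

The first visit to row $j$ occurs no later than $e$, and the last visit to row $j+1$ occurs after $e'$. Cut the interface at these four points. The five pieces are a bridge of height $j-1$, a dual walk, the piece of length $\ell$, another dual walk, and a bridge of height $L-j-1$.

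Summing over $j$ and the starting edge, the excluded plans have weight at most $CL^2\chi^2\theta^\ell e^{-\tau(L-2)}$. By Lemma 5, this is at most $L^C\theta^\ell Z(X)$. Some $\ell=O(\log(n/\varepsilon))$ therefore gives coverage at least $1-\varepsilon$, and Proposition 1 bounds the size. □

No choice of orientation lets the earlier models do the same.

**Proposition 2.** *Let $\lambda<\lambda_c$ and $\Delta\le n/4$. For any root and any acyclic orientation $A$, the plans whose red district satisfies (1) have weight at most $e^{-\Omega(L)}Z(X)$.*

*Proof.* Fix a large constant $r$. Split the balls $B_{r+1}(o)$ that avoid the boundary into $O(1)$ families of disjoint balls. Each district has at least $n/4$ vertices, so grid isoperimetry gives $\Omega(L)$ cut edges at distance more than $r+2$ from the boundary. Hence, in every plan, some family has $\Omega(L)$ balls with both colors on $S_{r+1}$.

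Consider such a ball that misses the root. At its center, choose adjacent vertices $a,a'$ with $(a',a)\notin A$. By Lemma 3, we can recolor $B_r$ so that $a$ is red and $a'$ is its only red neighbor: make the other five neighbors blue and join them to $b$ by a blue corridor. This violates (1) at $a$.

So under $\Pr_\Omega$, given all colors outside this $B_r$, a violation at $a$ has probability at least $c$. These recolorings leave the spheres $S_{r+1}$ of the family unchanged. Conditioning on one ball at a time and summing over families, the plans satisfying (1) have weight at most $e^{-\Omega(L)}Z(\Omega)$. Finally, $Z(\Omega)\le\lambda LW_{L-1}\le L^CZ(X)$ by Lemma 5. □

### 3.4 Above the Threshold

From now on, let $\lambda>\lambda_c$. We show that a typical plan has many places where a small change cuts off a large island. The island can be reattached at many other places. The noncontiguous colorings obtained in this way form the vertices of a cube, and the midpoint of each cube edge is also the midpoint of two plans. A small system cannot exclude all the vertices while keeping many of the midpoints.

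#### 3.4.1 Switches

A *site* is a point $z\in(4\mathbb Z)^2$ whose *block* $z+\{-1,0,1,2\}^2$ lies in $G$ and avoids the boundary. Distinct blocks are disjoint. The *core* of $z$ is $z+\{0,1\}^2$, and its *frame* is the cycle of ten vertices adjacent to the core. A vertex is *non-core* if it lies in no site's core.

A site is a *switch* if it is colored in one of the four ways in Figure 1. Its frame then has two red arcs and two blue arcs.

```
     red switches            blue switches

  R B B .    R B B .      R B B .    R B B .
  R R R R    R B B R      R R B R    R B R R
  R B B R    R R R R      R R B R    R B R R
  . B B R    . B B R      . B B R    . B B R
```

Figure 1: The four states of a switch. Diagonal edges run from upper left to lower right. Dots may have either color.

*Twisting* a switch replaces its state by the other state of the same color. Its *link* is the pair of core vertices that have the switch's color. The following properties can be read from the figure.

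- **(S1)** Every state has two red core vertices and ten cut edges meeting the core. So changing states preserves (2) and weight.
- **(S2)** As 0-1 vectors, the two red states have the same sum as the two blue states.
- **(S3)** The link joins the two arcs of its color. The other two core vertices touch only one arc of their color. So twisting does not change which non-core vertices share a monochromatic component, and it maps plans to plans.
- **(S4)** Outside the core, each link vertex has either one neighbor or two adjacent neighbors of its own color. So an induced monochromatic path that meets the link, and has no end there, runs along it from one arc to the other.
- **(S5)** A red cycle that runs along a red link has the two blue arcs on opposite sides.

**Lemma 6.** *There is a constant $r_0$ with the following property. Let $x\in\Omega$, let $o$ be a site, and let $r\ge r_0$. Suppose $B_{r+1}(o)$ avoids the boundary and $B_r(o)$ contains a blue vertex. Let $\gamma$ be a red path between $u,v\notin B_r(o)$, and suppose every red $u$–$v$ path meets $B_r(o)$.*

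*Then $B_r(o)$ can be recolored to give $x'\in\Omega$ in which $o$ is a red switch, every red $u$–$v$ path meets its link, and some red $u$–$v$ path lies in $\gamma\cup B_r(o)$.*

*Proof.* Both colors occur in $B_r$ and hence on $S_{r+1}$. In the notation of Lemma 2, we may assume $u\in K_1$ and $v\in K_2$. Let $p_1$ be the vertex of $\gamma$ just before its first visit to $B_r$, and let $p_2$ be the vertex just after its last visit. Choose the other $p_i$ arbitrarily. Choose the projections and color $S_r$ as in Lemma 3.

Let $w,w'$ be the neighbors of $p_1$ on $S_{r+1}$. On $S_{r-1}$, color $\pi(\pi(w))$ and $\pi(\pi(w'))$ blue and everything else red. This sphere now has four arcs: the red singleton $\pi(\pi(p_1))$, two blue singletons, and a long red arc. Each blue singleton has a blue neighbor on $S_r$.

By (3), the red singleton is the only red neighbor of $\pi(p_1)$ in $B_r$, and it is adjacent to no other $\pi(p_i)$. Every other $\pi(p_i)$ is adjacent to the long arc.

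Put a red switch at $o$. Join the four arcs of $S_{r-1}$ to the four arcs of its frame, with matching colors, by disjoint paths through the annulus between them. This is possible for large $r$, since the paths can first move inward side by side and then have room to turn. Color the paths accordingly. Then repeatedly give an uncolored vertex the color of a colored neighbor.

The conditions of Lemma 2 hold, so $x'\in\Omega$. Once the core is deleted, the two blue paths separate the red singleton from the long arc. So every red $u$–$v$ path meets the link. The initial and final parts of $\gamma$, joined through $B_r$, give the required path. □

#### 3.4.2 Switches in typical plans

We first show that neither color stays far from the other for long. Given $M$, call $o$ *marked* if its distance to the blue class is exactly $M+1$.

**Lemma 7.** *We have $Z(\Omega)\ge e^{cn}$. Moreover, let $M$ be large and let $B_{M+1}(o)$ avoid the boundary. Under $\Pr_\Omega$, given all colors outside $B_M(o)$, the vertex $o$ is marked with probability at most $e^{-cM^2}$.*

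*Proof.* We claim that for large $r$ and any $b\in S_r$, the $b$-fillings of $B_r$ have total weight at least $e^{cr^2}$.

Bridges of length $\ell$ have only polynomially many possible endpoints. Since $\lambda>\lambda_c$, (W2) gives a fixed length and endpoint for which the bridges have total weight at least 2. Follow one such bridge by the mirror image of another. This gives a finite family of bridges, of total weight at least 4, that share a height and end directly above their start.

For an even $k=\Theta(r)$, stack $k$ members of this family to form a tower. Place $k$ towers side by side in $B_{r/2}$, at a fixed spacing wide enough to keep them disjoint. Connect consecutive towers alternately above their tops and below their bottoms. Then connect the two free ends to the two edges of $S_r$ at $b$.

The connections can be fixed in advance and have total length $O(r)$. Each resulting dual walk defines a different $b$-filling. Their total weight is at least $4^{k^2}e^{-O(r)}$, which proves the claim.

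For the first assertion, apply Lemma 3 to the coloring whose first $L/2$ columns are red, using a central ball of radius $\lfloor L/4\rfloor$.

For the second, suppose $o$ is marked in some $x\in\Omega$ with the given outside colors. Then $B_M$ is all red and $S_{M+1}$ has both colors. Only $O(M)$ edges meet $S_M$. So Lemma 3 and the claim give recolorings of $B_M$ whose total weight is at least $e^{c(M-1)^2-O(M)}$ times that of $x$. □

Let $t(s)=s/\ln^3s$, and suppose $B_{2s}(u)$ avoids the boundary. The *count* of a monochromatic path from $u$ is the number of switches, at distance at least $s/4$ from $u$, whose links it meets. Call $u$ *$s$-poor* if both colors occur in $B_2(u)$ and some monochromatic path in $B_s(u)$ from $u$ to $S_s(u)$ has count less than $t(s)$.

**Lemma 8.** *For large $s$, under $\Pr_\Omega$ and given all colors outside $B_s(u)$, the vertex $u$ is $s$-poor with probability at most $s^{-20}$.*

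*Proof.* All probabilities below are conditional on the outside colors. We treat the case where $u$ is red. The blue case is the same with the colors exchanged.

*Step 1: marked paths are short.* Fix $M$ so that $6(2M+3)e^{-cM^2}\le e^{-1}$, with $c$ from Lemma 7. Let $w=\lceil\ln^2s\rceil$. Between distances $s/3$ and $2s/3$ from $u$, take $k=\lfloor s/(7w)\rfloor$ annuli of width $w$, separated by gaps of width $w$.

Suppose a marked path crosses one of them. Let $o_1$ be its first vertex, and let $o_{i+1}$ follow its last visit to $B_{2M+2}(o_i)$. This gives $g=\lfloor w/(2M+3)\rfloor$ marked vertices. Their pairwise distances are at least $2M+3$, with equality for consecutive ones.

There are at most $O(s^2)(6(2M+3))^g$ such sequences. By Lemma 7, applied one ball at a time, each is fully marked with probability at most $e^{-cM^2g}$. So a marked crossing exists with probability at most $\eta=O(s^2e^{-g})$, which decays faster than any power of $s$.

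*Step 2: each annulus contains a bottleneck.* Fix $v\in S_s(u)$. Suppose $u$ and $v$ are red, $B_2(u)$ contains a blue vertex, and there is no marked crossing. By (P3), each annulus contains an unmarked cycle $a_1,a_2,\dots$ surrounding $u$.

The blue class meets this cycle, since it connects $B_2(u)$ to the last column. Along the cycle, the distance to the blue class changes by at most one per step and never equals $M+1$. So it is always at most $M$.

From each $a_i$, choose a walk $R_i$ that takes at most $M$ steps to the blue class and then stays in that class until it reaches $(L,1)$. Form a closed walk from the reverse of $R_i$, the edge $a_ia_{i+1}$, and $R_{i+1}$. These closed walks avoid $u$ and $v$. Their winding numbers add up to those of the cycle, namely $\pm1$ about $u$ and $0$ about $v$.

Hence one of them winds differently about $u$ and $v$, and so meets every $u$–$v$ path. Its red vertices lie within distance $M+1$ of $a_i$. Let $o$ be a site within distance 4 of $a_i$, and put $r=\max\{r_0,M+5\}$. Then Lemma 6 applies to $B_r(o)$. Different annuli give different sites.

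*Step 3: inserting switches.* Let $E_j$ be the event that $B_2(u)$ contains a blue vertex and some red $u$–$v$ path in $B_s(u)$ has count at most $j$. Let $P_j$ be its probability, and let the constant $C_1$ bound the number of blocks that meet a ball of radius $r$.

Take $x\in E_j$ with no marked crossing. Applying Lemma 6 to a witnessing path, once for each annulus, gives $k$ pairs $(x',o)$ with $x'\in E_{j+C_1}$. Each $x'$ agrees with $x$ outside $B_s(u)$ and has at least $c$ times its weight.

A pair $(x',o)$ arises from at most $2^{|B_r|}$ colorings $x$. Moreover, given $x'$, there are at most $j+C_1$ possibilities for $o$, because $o$ contributes to the count of every red $u$–$v$ path. Therefore

$$k(P_j-\eta)\le C(j+C_1)P_{j+C_1}.$$

Thus $P_j\le\eta+\frac12P_{j+C_1}$ whenever $j+C_1\le k/(2C)$. Since $t(s)=o(k)$, we can start at $j=\lceil t(s)\rceil$ and iterate $\Omega(k)$ times. This gives $P_j\le2\eta+2^{-\Omega(k)}$. Summing over the $6s$ choices of $v$ and both colors proves the lemma. □

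Now fix

$$\rho=\lfloor L^{1/4}\rfloor,\qquad t=t(\rho).$$

Let $z$ be a blue switch of a plan $x$, and let $y$ be obtained by changing $z$ to either red state. The red class of $x$ is connected, so by (S3) the red arcs of $z$ are joined outside its core. By (P2), its blue arcs are not. Hence $y$ has one red component and exactly two blue components. The one that misses the boundary is the *island*.

Call $z$ *deep* if the island contains two non-core vertices at distance at least $3\rho$. A *contact* of $z$ is a red switch of $y$ whose blue arcs lie in different components. In particular, $z$ is one of its own contacts. Let $m(x)$ be the number of deep switches of $x$.

By (S3), twisting changes neither the deep switches nor their contacts. Also, whether $z$ is deep in a plan depends only on the colors within distance $O(\rho)$ of $z$. Indeed, $z$ is deep exactly when *both* blue components of $y$ contain two non-core vertices at distance at least $3\rho$. A component either lies in $B_{4\rho}(z)$, where this can be checked, or leaves that ball and has the property automatically.

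**Lemma 9.** *There is $m_0=\Theta(nt/\rho^2)$ such that, with probability at least $1-e^{-L}$ under $\Pr_X$, we have $m(x)\ge m_0$ and all but $O(L\rho^2)$ deep switches have at least $t$ contacts.*

*Proof.* At most $L2^k$ members of $\Omega$ have $k$ cut edges, while $Z(\Omega)\ge e^{cn}$. So for a small constant $\alpha>0$,

$$\Pr\nolimits_\Omega[\operatorname{cut}(x)<\alpha n]\le e^{-\Omega(n)}.$$

For $s\in\{\rho,20\rho\}$, split the vertices into $16s^2$ classes by their coordinates modulo $4s$. Whether $u$ is $s$-poor depends only on $B_{2s}(u)$. By Lemma 8, any $L$ given vertices of one class are all $s$-poor with probability at most $s^{-20L}\le n^{-2L}$. So a class contains $L$ such vertices with probability at most $n^{-L}$.

By Lemma 4, passing to $\Pr_X$ multiplies probabilities by at most $e^{CL}$. Thus, with probability at least $1-e^{-L}$, a plan has at least $\alpha n$ cut edges and only $O(L\rho^2)$ vertices that are $\rho$-poor or $20\rho$-poor. Fix such a plan.

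*Many deep switches.* There are $\Omega(n)$ blue vertices $u$ that have a red neighbor, lie more than $50\rho$ from the boundary, and are not $20\rho$-poor. For each, take a shortest blue path from $u$ to the last column. By (S4), it runs along the links of at least $t$ blue switches at distances between $5\rho$ and $21\rho$ from $u$.

When one of these switches turns red, the part of the path before it lies in the island. That part contains non-core vertices at distance at least $5\rho-O(1)$, so the switch is deep. Each switch arises from $O(\rho^2)$ vertices $u$. Hence $m(x)=\Omega(nt/\rho^2)$.

*Many contacts.* Let $z$ be a deep switch that lies more than $50\rho$ from the boundary and has no $\rho$-poor frame vertex. This excludes $O(L\rho^2)$ switches. Let $\gamma$ be a shortest red path between the red arcs of $z$ that avoids its core, and let $u$ be its first vertex.

In $y$, close $\gamma$ into a red cycle through the frame and link of $z$. By (S5), this cycle surrounds the island. The island does not fit in $B_\rho(u)$, so $\gamma$ reaches $S_\rho(u)$.

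The ball $B_2(u)$ contains a blue frame vertex, and $u$ is not $\rho$-poor. So $\gamma$ meets at least $t$ red links. It is induced, so it runs along each of them by (S4). By (S5), each of these switches is a contact. □

#### 3.4.3 From switches to inequalities

Consider an affine image of the cube $\{-1,1\}^d$ and a system of inequalities. Call a cube edge *exposed* if at least one endpoint violates the system, but no single inequality is violated by both endpoints. The next lemma is a variant of Kane's theorem [11].

**Lemma 10.** *For a system of $N$ inequalities, the fraction of exposed edges is at most $\sqrt{8\ln(N+1)/d}$.*

*Proof.* Write the inequalities in the cube's coordinates. Let $\sigma^k\in\{-1,1\}^d$ be the sign vector of the coefficients of inequality $k$, written in "$\le$" form, with zeros given either sign. Put $\sigma^0=0$. Let $k(s)$ be the first inequality violated by $s$, or $0$ if there is none.

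In the sum $\sum_s\sigma^{k(s)}\cdot s$, an edge $\{s,s'\}$ in direction $i$ contributes

$$\sigma_i^{k(s)}s_i+\sigma_i^{k(s')}s'_i.$$

If $s$ violates inequality $k$ and $s'$ does not, then $\sigma^k_is_i=1$.

When $k(s)=k(s')$, the contribution is zero. Otherwise, the first inequality violated by either endpoint is violated by only one. Then one term equals 1, so the contribution is nonnegative. For an exposed edge, each term is 0 or 1 and at least one is 1.

The number of exposed edges is therefore at most

$$2^d\,\mathbb E_s\max_{0\le k\le N}\sigma^k\cdot s\le2^d\sqrt{2d\ln(N+1)},$$

by the standard bound on the maximum of subgaussian variables. Divide by the number $d2^{d-1}$ of edges. □

*Proof of Theorem 1(b).* First we eliminate the continuous variables. If $H$ is their coefficient matrix, the projection onto $x$ is described by one inequality for each extreme ray of $\{w\ge0:w^TH=0\}$. Each ray is determined by its support, which has size at most $q+1$. So, after replacing $N+1$ by $(N+1)^{q+1}$, we may assume $q=0$. Also $N\ge1$, since (2) does not imply contiguity.

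Draw $x$ from $\Pr_X$ and, if $m(x)>0$, draw a deep switch $z$ uniformly. Let $x^z$ be the plan obtained by twisting $z$. If $x$ is admitted, then one of three events occurs.

*Event 1: $m(x)<m_0$, or $z$ has fewer than $t$ contacts.* By Lemma 9 and $\rho^4\le L$, this has probability at most

$$e^{-L}+O(L\rho^2/m_0)=O(1/t).$$

*Event 2: $m(x)\ge m_0$, and $x$ is admitted but $x^z$ is not.* Twisting the deep switches of $x$ generates a cube of dimension $m(x)$. Its vertices are plans with the same weight and the same deep switches. Given this cube, $\{x,x^z\}$ is a uniformly random edge, and Event 2 makes it exposed. By Lemma 10, the probability is at most $\sqrt{8\ln(N+1)/m_0}$.

*Event 3: $m(x)\ge m_0$, $z$ has at least $t$ contacts, and both $x$ and $x^z$ are admitted.* Turn $z$ red and twist its contacts in all possible ways. This generates a cube $Q(x,z)$ whose dimension is the number of contacts. Its vertices satisfy (2) but are not contiguous, so each violates the system.

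We determine which pairs generate a given cube $Q$. Take an edge of $Q$ in the direction of a contact $f$, and turn $f$ blue in either way. The blue class becomes connected. The red class stays connected, because (P2) joins the red arcs of $f$ outside its core. So we obtain two plans in which $f$ is deep, and both generate $Q$. Every pair that generates $Q$ arises in this way. Thus exactly two pairs correspond to each edge of $Q$.

All these plans have the same weight by (S1). Up to twists, any two differ in at most two cores. Since deepness is local, their values of $m$ differ by $O(\rho^2)=o(m_0)$.

A pair $(x,z)$ is drawn with probability $\Pr_X[x]/m(x)$. So if one pair generating $Q$ has $m(x)\ge m_0$, then, given $Q$, each edge has at most twice its uniform probability.

By (S2), the midpoint of the edge corresponding to $(x,z)$ is $(x+x^z)/2$. In Event 3, this midpoint satisfies the system, so no inequality is violated by both endpoints. The edge is therefore exposed. By Lemma 10, Event 3 has probability at most $2\sqrt{8\ln(N+1)/t}$.

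Since $m_0\ge t$, adding the three bounds gives coverage $O(\sqrt{\ln(N+1)/t})$. As $t=\Theta(n^{1/8}/\ln^3n)$, this is at most $\sqrt{\ln(N+1)}/n^{1/18}$ for large $n$. □

## 4 Conclusion

For two anchored districts on large triangular grids, our results give three takeaways.

1. When plans are simply counted, losing almost all of them is unavoidable for polynomial-size models in the assignment variables. No choice of orientation, back edges, or coefficients can prevent it.
2. When cut edges are penalized enough ($\lambda<\lambda_c$), the loss is avoidable. Requiring the interface to advance over windows of logarithmic length keeps almost all of the weight.
3. For $\lambda>\lambda_c$, a polynomial-size model with constant coverage needs $\Omega(n^{1/9}/\log n)$ extra continuous variables. Flow models show that $O(n)$ suffice.

These statements are asymptotic and concern model size. We have not optimized the exponents, and we make no claim about how quickly a solver handles the backstep constraints.

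We do not treat the critical value $\lambda=\lambda_c$, square grids, or three or more districts. With three colors, the surgery of Lemma 2 has no obvious analogue. It also remains open whether the coverage in Theorem 1(b) must be exponentially small in a power of $n$, which would extend the bound to polynomially many extra binary variables. Finally, one may ask whether small inexact models can cover the spanning-tree distribution used in ensemble analysis.
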